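# A SHORT PROOF OF THE FAIGLE–FRAHLING THEOREM ON WEIGHTED STABLE SETS IN BIPARTITE GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faigle and Frahling find a maximum weight stable set in a connected bipartite graph with positive node weights by solving the problem on a sequence of spanning trees. We give a short proof that their algorithm terminates with the optimum. One exchange lemma replaces their separate arguments for uniqueness, for tie-breaking in a tree and for the absence of cycling. For $n$ nodes and integer weights in $\{1,\dots,K\}$, the lemma also yields an implementation running in time $O(Kn^3)$, compared with the original bound $O(Kn^4)$.

**Key words.** Bipartite graph, stable set, tree algorithm, uncrossing, finite termination

**AMS subject classifications.** 05C85, 90C27, 90C35

**1. Introduction.** Maximum weight stable sets in bipartite graphs are usually obtained from minimum cuts. Faigle and Frahling [1] take a different route, modeled on the closure algorithm of Lerchs and Grossmann [2] (see also Hochbaum [3]). They solve the problem on a spanning tree and, as long as the solution contains an edge of the graph, pivot that edge into the tree. Their main theorem says that, for a connected graph with positive weights, this process stops at the optimum singled out by a fixed tie-breaking order.

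We derive the theorem from one exchange between two sets of nodes. The exchange itself is classical. It underlies the lattice structure of minimum covers (Dulmage and Mendelsohn [4]), maximum antichains (Dilworth [5]) and minimum cuts (Picard and Queyranne [6]), and it appears in the uniqueness proof of [1], where it is applied to two optimal stable sets. Our observation is that *the second set need not be stable*: it may contain any edge that avoids the first set. The exchange therefore applies directly to two consecutive tree solutions, and it shows that the second is strictly worse.

The algorithm, its recursion on trees and the parity argument for the leaving edge are taken from [1]. We prove everything we need and use no cited result.

In §2 we fix notation and outline the earlier proof for comparison. The new proof and the running time bounds are in §3.

**2. Optimal stable sets in bipartite graphs.**

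**2.1. Definitions.** Let $G=(V,E)$ be a bipartite graph with blocks $\mathcal A$ and $\mathcal B$ and with $n\ge 2$ nodes. As in [1], we assume throughout that $G$ is connected and that the node weights $c(v)$ are positive real numbers. Subgraphs inherit blocks and weights from $G$.

An edge lies *inside* a set $S$ if both of its ends belong to $S$, and it *avoids* $S$ if neither does. The set $S$ is *stable* in a subgraph $H$ if it consists of nodes of $H$ and no edge of $H$ lies inside it. Put $c(S)=\sum_{v\in S}c(v)$, and write $S<_{\mathcal A}S'$ if

$$c(S)<c(S')\qquad\text{or}\qquad c(S)=c(S')\ \text{ and }\ |S\cap\mathcal A|<|S'\cap\mathcal A|.$$

A set is *optimal in $H$* if it is $<_{\mathcal A}$-maximal among the stable sets of $H$.

**2.2. The earlier proof.** The analysis in [1] has three parts (we follow the numbering of the preprint version). Lemma 3.1 there proves that the optimal set is unique. Lemma 3.2 justifies the tie-breaking rule on trees by an induction with three cases. Finally, cycling is excluded by cutting the tree at the leaving edge, showing that the current solution is optimal on both pieces, and invoking uniqueness on the pieces.

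The proof below needs neither the induction nor the cutting of the tree, and its termination argument does not use uniqueness.

**3. The algorithm.** We begin with the exchange.

**LEMMA 3.1.** *Let $M$ be optimal in a subgraph $H$ of $G$. Let $N$ be a set of nodes of $H$ such that every edge of $H$ inside $N$ avoids $M$. Then $c(N)\le c(M)$, and equality implies*

$$N\cap\mathcal A\subseteq M\qquad\text{and}\qquad M\cap\mathcal B\subseteq N. \tag{3.1}$$

*Proof.* Put $I=M\cap N$ and $U=M\cup N$, and consider

$$P=I\cup(U\cap\mathcal A),\qquad Q=I\cup(U\cap\mathcal B).$$

An edge of $H$ inside $P$ or $Q$ would have one end in $I$ and the other in $U$. It would thus lie inside $M$, or lie inside $N$ without avoiding $M$. Both are impossible, so $P$ and $Q$ are stable in $H$ and weigh at most $c(M)$. Since $c(P)+c(Q)=c(U)+c(I)=c(M)+c(N)$, we obtain

$$c(N)\le c(P)\le c(M).$$

Suppose that equality holds. Then optimality of $M$ gives $|U\cap\mathcal A|=|P\cap\mathcal A|\le|M\cap\mathcal A|$, that is, $N\cap\mathcal A\subseteq M$. Hence $P\subseteq M$, and so $P=M$ because the weights are positive. Therefore $M\cap\mathcal B=I\cap\mathcal B\subseteq N$. $\square$

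The hypothesis holds in particular for every stable set $N$ of $H$. If $M$ and $N$ are both optimal, then (3.1) holds also with their roles reversed, whence $M=N$. So *every subgraph has exactly one optimal set*.

Here is the algorithm of [1], with its rule for the leaving edge included.

1. Choose a spanning tree $T$ of $G$.
2. Compute the optimal set $M$ of $T$.
3. If $M$ is stable in $G$, return $M$. Otherwise choose an edge $e=ab$ of $G$ inside $M$, with $a\in\mathcal A$ and $b\in\mathcal B$.
4. On the path from $a$ to $b$ in $T$, choose an edge $f$ that avoids $M$.
5. Replace $T$ by the spanning tree $T+e-f$ and repeat from step 2.

The edge $f$ exists. Otherwise, as $M$ is stable in $T$, the nodes of the path would lie alternately in and outside $M$. But the path has odd length and both of its ends are in $M$.

**3.1. Solving the problem on a tree.** The termination proof in §3.2 does not depend on how step 2 is carried out. We check here that the procedure of [1] does so correctly.

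Choose a root of $T$, and let $T_v$ be the subtree formed by $v$ and its descendants. Let $\omega^+_v$ and $\omega^-_v$ be the largest weights of stable sets of $T_v$ that contain and omit $v$, respectively. Summing over the children $u$ of $v$, we have

$$\omega^+_v=c(v)+\sum_u\omega^-_u,\qquad \omega^-_v=\sum_u\max\{\omega^+_u,\omega^-_u\}.$$

The procedure computes these numbers from the leaves upwards and then works down from the root. It rejects $v$ if the parent of $v$ has been selected. Otherwise it selects $v$ exactly when

$$\omega^+_v>\omega^-_v\qquad\text{or}\qquad \omega^+_v=\omega^-_v\ \text{ and }\ v\in\mathcal A. \tag{3.2}$$

This takes $O(n)$ time. The rule determines a single set, so it suffices to show that the optimal set $M$ of $T$ obeys it.

If $v$ has a parent in $M$, then $v\notin M$. Otherwise the part $M_v$ of $M$ in $T_v$ can be replaced by any stable set of $T_v$, so $M_v$ is optimal in $T_v$. This settles the case $\omega^+_v\ne\omega^-_v$. In the case of a tie, $T_v$ has stable sets $N^+\ni v$ and $N^-\not\ni v$, both of weight $c(M_v)$. By (3.1), $N^+\cap\mathcal A\subseteq M_v$ and $M_v\cap\mathcal B\subseteq N^-$. Hence $v\in M$ if $v\in\mathcal A$, and $v\notin M$ if $v\in\mathcal B$, as (3.2) prescribes.

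**3.2. Termination.** Let $M$ and $M'$ be the optimal sets of consecutive trees $T$ and $T'=T+e-f$. The only edge of $T$ that can lie inside $M'$ is $f$, and $f$ avoids $M$. So Lemma 3.1 applies with $H=T$ and $N=M'$. Either $c(M')<c(M)$, or

$$c(M')=c(M),\qquad M'\cap\mathcal A\subseteq M,\qquad M\cap\mathcal B\subseteq M'. \tag{3.3}$$

In the second case $b\in M'$. Since $ab$ is an edge of $T'$, it follows that $a\notin M'$, and so $M'\cap\mathcal A\subsetneq M\cap\mathcal A$. In both cases $M'<_{\mathcal A}M$.

Consequently no set occurs twice, and the algorithm stops. The returned set is stable in $G$. It is optimal in $G$ because every stable set of $G$ is stable in the last tree. This establishes the main theorem of [1] (Theorem 3.3 there).

**THEOREM 3.2.** *Let $G$ be a connected bipartite graph with positive real node weights. For every initial tree and all choices in steps 3 and 4, the algorithm stops after finitely many iterations and returns the unique $<_{\mathcal A}$-maximal stable set of $G$.*

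**3.3. Running time.** Suppose now that the weights are integers in $\{1,\dots,K\}$, and count arithmetic operations at unit cost. A *phase* is a maximal sequence of consecutive iterations with the same value $c(M)$.

- The value $c(M)$ lies in $\{1,\dots,Kn\}$ and never increases, so there are at most $Kn$ phases. Within a phase $M\cap\mathcal A$ shrinks at every pivot, so a phase has at most $|\mathcal A|+1\le n$ iterations.
- Step 1 takes $O(n^2)$ time, and steps 2, 4 and 5 take $O(n)$ time per iteration. Scanning all edges in step 3 gives the bound $O(Kn^4)$ of [1].
- The repeated scan can be avoided. At the start of each phase, build a doubly linked list of the edges inside $M$, with a pointer from each edge to its entry. After each pivot within the phase, find in $O(n)$ time the nodes whose membership in $M$ has changed, and recheck the edges at those nodes. Step 3 takes the first edge of the list, or stops if the list is empty.
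- By (3.3), during a phase the nodes of $\mathcal A$ can only leave $M$ and the nodes of $\mathcal B$ can only enter it. Each node thus changes at most once, and all edge checks of the phase take $O(|E|)$ time. A phase therefore costs $O(n^2+|E|)=O(n^2)$.

We arrive at the following bound.

**COROLLARY 3.3.** *On a connected bipartite graph with $n$ nodes and weights in $\{1,\dots,K\}$, the algorithm performs at most $Kn^2$ iterations, whatever choices are made. With the list implementation of step 3 it runs in time $O(Kn^3)$, and hence in time $O(n^3)$ for unit weights.*

**4. Summary.** Uniqueness of the optimum, the tie-breaking rule and the termination of the Faigle–Frahling algorithm all follow from Lemma 3.1. For bounded integer weights, the inclusions in that lemma also save a factor $n$ in the running time bound, although this does not improve on the bounds known for flow algorithms. The descent argument of §3.2 makes no use of the tree structure. It remains valid for arbitrary spanning subgraphs, provided that each step deletes only edges avoiding $M$ and adds at least one edge inside $M$.

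**REFERENCES**

[1] U. FAIGLE AND G. FRAHLING, *A combinatorial algorithm for weighted stable sets in bipartite graphs*, Discrete Applied Mathematics, 154 (2006), pp. 1380–1391.

[2] H. LERCHS AND I. F. GROSSMANN, *Optimum design of open-pit mines*, Trans. C.I.M., 68 (1965), pp. 17–24.

[3] D. S. HOCHBAUM, *A new-old algorithm for minimum-cut and maximum-flow in closure graphs*, Networks, 37 (2001), pp. 171–193.

[4] A. L. DULMAGE AND N. S. MENDELSOHN, *Coverings of bipartite graphs*, Canadian Journal of Mathematics, 10 (1958), pp. 517–534.

[5] R. P. DILWORTH, *Some combinatorial problems on partially ordered sets*, in Combinatorial Analysis, Proc. Sympos. Appl. Math. 10, American Mathematical Society, 1960, pp. 85–90.

[6] J.-C. PICARD AND M. QUEYRANNE, *On the structure of all minimum cuts in a network and applications*, Mathematical Programming Study, 13 (1980), pp. 8–16.
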